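\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\title{Enlargement of Monotone Vector Fields and the Infinite Worst-Case Oracle Complexity of an Inexact Proximal Step in Non-Flat Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The inexact proximal point method of Batista, Bento and Ferreira replaces a monotone vector field by its $\epsilon$-enlargement in the proximal equation. In Euclidean space, such a step can be computed from finitely many evaluations. We prove that this fails in every non-flat finite-dimensional Hadamard manifold. For each starting point at which the curvature does not vanish, we construct uncountably many $1$-Lipschitz convex functions, with fixed first-order oracles, to be minimized over a ball. On all but countably many of them, any given randomized algorithm almost surely never produces a valid next iterate, however large $\epsilon$ is. For smooth $1$-Lipschitz unconstrained problems, no deterministic algorithm has a finite worst-case bound. If the tolerance at distance $t$ is relaxed to $\epsilon\,\omega(t)$, with $\omega\geq1$ nondecreasing, the method still converges, and its step has finite oracle complexity on $1$-Lipschitz convex functions exactly when the manifold is flat or $\liminf_{t\to\infty}\omega(t)/t>0$.
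\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
An exact proximal step is seldom computable, and inexact proximal methods are meant to replace it by a condition that finite work can meet. In the linear setting, enlargements achieve this. A cutting-plane procedure solves the proximal equation for the $\epsilon$-subdifferential after finitely many evaluations; see \cite{Auslender,CL}. Likewise, elements of the enlargement of a monotone operator, introduced in \cite{BIS}, are obtained by averaging finitely many points of its graph; see \cite{BSS}. Batista, Bento and Ferreira \cite{BBF} defined the enlargement $X^\epsilon$ of a monotone vector field $X$ on a Hadamard manifold. For summable $\{\epsilon_k\}$, they proved the convergence of the method
\begin{equation}\label{eq:method}
0\in (X^{\epsilon_k}+N_\Omega)(p^{k+1})-2\lambda_k\exp^{-1}_{p^{k+1}}p^k,\qquad k=0,1,\ldots .
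\end{equation}
A residual was added to \eqref{eq:method} in \cite{BFP}. For methods with a residual and no enlargement, see \cite{LSV,WLLY}.

The problem studied here is how many evaluations are needed for one step of \eqref{eq:method}, in the oracle model of \cite{NY}. Curvature is known to make convex minimization more expensive in this model; see \cite{Criscitiello,CB22,CB23,HM}. Those lower bounds concern approximate minimization, and they are finite. It is also known that the linearizations used in Euclidean bundle methods cease to be global minorants when transported on a manifold, which is why \cite{DGM} works with local models. This obstructs one way of computing the step, but leaves all others open. We know of no earlier upper or lower bound for the step \eqref{eq:method} on a curved manifold.

Our aim is to show that the worst-case cost of this step is infinite on every non-flat Hadamard manifold $M$, already when $X$ is the subdifferential of a Lipschitz convex function. We prove three lower bounds, each for a current iterate at which the curvature does not vanish. For nonsmooth functions on a ball, with suitable fixed subgradient oracles, a randomized algorithm with unlimited queries succeeds with probability zero, whatever $\epsilon$ is (Theorem~\ref{th:main}). On $M\times\mathbb R$, and hence on positive definite matrices of order at least two, the same holds for $\epsilon<1$ without constraints and with a minimizer at distance one (Theorem~\ref{th:product}). For smooth strictly convex functions that have a minimizer, no number of queries suffices for a deterministic algorithm (Theorem~\ref{th:smooth}). We also determine how much the definition of $X^\epsilon$ has to be relaxed. The lower bounds persist unless the tolerance grows at least linearly with the distance to the test point, while linear growth gives a convergent method with finitely computable steps (Theorems~\ref{th:upper}--\ref{th:dich}).

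The mechanism is the following. If a convex function is affine on a geodesic line through the current iterate, then the two ends of the line force the next iterate onto a parallel line, regardless of $\epsilon$. In Euclidean space these parallels fill the space, whereas under curvature they form a thin set. Most of the work consists in hiding this set from the algorithm, with no assumption of symmetry or of strictly negative curvature. We use strong convexity to pay for local perturbations, an idea used for lower bounds in \cite{CB22}, and we glue by maxima in the manner of Richberg \cite{Richberg}.

Section~\ref{sec:aux} collects notation and known facts. Section~\ref{sec:line} locates the possible next iterates, and Section~\ref{sec:hide} constructs the hard functions. The lower bounds are proved in Section~\ref{sec:lower} and the matching positive results in Section~\ref{sec:upper}. Section~\ref{sec:final} closes with some remarks.

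%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation and Terminology}\label{sec:aux}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout, $M$ is a finite-dimensional Hadamard manifold and smooth means $C^\infty$. For the geometric background see \cite{BH,Sakai}. We write $B[p,R]$ for a closed ball, $d_p:=d(p,\cdot)$, and $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$. The function $d_p^2$ is smooth, $\Hess d_p^2(v,v)\geq2\|v\|^2$, and
\begin{equation}\label{eq:comp}
\|\exp_p^{-1}x-\exp_p^{-1}y\|\leq d(x,y),\qquad p,x,y\in M.
\end{equation}
A {\it line} is a unit speed geodesic $\gamma:\mathbb R\to M$. A line $c$ is {\it parallel} to $\gamma$ if $d(c(t),\gamma(t))$ is bounded on $\mathbb R$. By the flat strip theorem \cite[II.2.13]{BH}, two parallel lines have the same image or bound a flat totally geodesic strip.

For $u\in T_pM$ and $v\in T_qM$ put
$$
E(u,v):=\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle .
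$$
If $c:[0,\ell]\to M$ is the unit speed geodesic from $p$ to $q$, then
\begin{equation}\label{eq:E}
E(u,v)=\ell\,\big(\langle u,c'(0)\rangle-\langle v,c'(\ell)\rangle\big).
\end{equation}
A multivalued vector field $X$ is {\it monotone} if $E(u,v)\leq0$ whenever $u\in X(p)$ and $v\in X(q)$. It is {\it maximal monotone} if, in addition, each $u\in T_pM$ satisfying all these inequalities belongs to $X(p)$. {\it All fields $X$ in this paper have nonempty values everywhere.} We set $m_X(A):=\sup\{\|v\|: v\in X(q),\ q\in A\}$. This is finite when $X$ is maximal monotone and $A$ is bounded \cite[Lemma 3.6]{LLM}.

The {\it subdifferential} of a convex function $f:M\to\mathbb R$ and the {\it normal cone} of a closed convex set $\Omega$ at $p\in\Omega$ are
\begin{align*}
\partial f(p)&:=\{g\in T_pM: f(q)\geq f(p)+\langle g,\exp_p^{-1}q\rangle \text{ for all } q\in M\},\\
N_\Omega(p)&:=\{w\in T_pM:\langle w,\exp_p^{-1}q\rangle\leq0\text{ for all }q\in\Omega\}.
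\end{align*}
The field $\partial f$ is maximal monotone \cite[Theorem 5.1]{LLM}. A point $p\in\Omega$ solves the {\it variational inequality} for $X$ and $\Omega$ if $0\in X(p)+N_\Omega(p)$, and $S(X,\Omega)$ is the set of such points.

A function $F$ is {\it strongly convex near $x$} if $F-\mu d_x^2$ is convex on a ball centered at $x$, for some $\mu>0$. The set of such $x$ is open. The property is preserved by adding a convex function, by finite maxima and, uniformly on compact sets, by $C^2$-small perturbations. We use three known results.

\begin{proposition}\label{pr:known}
The following statements hold.
\begin{itemize}
\item[i)] Every nonempty closed convex subset of $M$ is the closure of a convex, totally geodesic, embedded submanifold, namely its relative interior.
\item[ii)] If $F:M\to\mathbb R$ is strongly convex near every point, then $F$ is a uniform limit on $M$ of smooth functions with positive definite Hessian.
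\item[iii)] If $W$ is a continuous vector field on a nonempty compact convex set $A\subset M$, then there is $p\in A$ with $\langle W(p),\exp_p^{-1}q\rangle\geq0$ for all $q\in A$.
\end{itemize}
\end{proposition}
\begin{proof}
See \cite[Section 1]{CG}, \cite{GW} and \cite{Nemeth}, respectively.
\end{proof}

The next lemma contains the elementary tools for modifying convex functions.

\begin{lemma}\label{le:tools}
Let $F:M\to\mathbb R$ be convex.
\begin{itemize}
\item[i)] If $F-Kd_o$ is bounded above for some $o\in M$, then $F$ is $K$-Lipschitz.
\item[ii)] Let $Q$ be continuous and convex on a closed ball $B$, with $Q<F$ on $\partial B$. Let $F\vee_BQ$ equal $\max\{F,Q\}$ on $B$ and $F$ elsewhere. Then $F\vee_BQ$ is convex, and it is $K$-Lipschitz if $F$ is.
\item[iii)] Let $F$ be strongly convex near $x$ and let $g\in\partial F(x)$. There is a smooth function $Q$ with $Q(x)=F(x)$ and $\grad Q(x)=g$ such that, for all small $r>0$, $\Hess Q>0$ on $B[x,r]$ and $Q<F$ on $B[x,r]\setminus\{x\}$.
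\end{itemize}
\end{lemma}
\begin{proof}
Along a line $c$, the quotient $(F(c(t))-F(c(0)))/t$ is nondecreasing in $t>0$. Under the assumption of i its limit is at most $K$, which proves i. The function in ii equals $F$ near $\partial B$, so it is locally convex and hence convex. Its Lipschitz bound follows from i.

For iii, choose $\mu>0$ such that $F-2\mu d_x^2$ is convex near $x$. This function has the same directional derivatives at $x$ as $F$, so $F\geq F(x)+\langle g,\exp_x^{-1}(\cdot)\rangle+2\mu d_x^2$ near $x$. Take $Q:=F(x)+\langle g,\exp_x^{-1}(\cdot)\rangle+\mu d_x^2$, whose Hessian at $x$ is $2\mu$ times the metric.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Enlargements and Parallel Lines}\label{sec:line}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We allow the tolerance in the enlargement to depend on the distance to the test point.

\begin{definition}
A gauge is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$. It is slow if $\liminf_{t\to\infty}\omega(t)/t=0$. For a monotone vector field $X$ and $\epsilon\geq0$, put
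$$
X^\epsilon_\omega(p):=\{u\in T_pM: E(u,v)\leq\epsilon\,\omega(d(p,q))\text{ for all } q\in M,\ v\in X(q)\}.
$$
For $X=\partial f$ we write $\partial^\epsilon_\omega f$.
\end{definition}

The slow gauge $\omega\equiv1$ gives the enlargement $X^\epsilon$ of \cite{BBF}, and $X\subset X^\epsilon\subset X^\epsilon_\omega$ for every gauge. The next proposition shows that, up to a constant factor in $\epsilon$, nothing is gained by growth faster than linear.

\begin{proposition}\label{pr:local}
Let $X$ be monotone, $u\in T_pM$ and $\eta\geq0$. If $E(u,v)\leq\eta$ for all $q\in B[p,1]$ and $v\in X(q)$, then $E(u,v)\leq\eta\max\{1,d(p,q)\}$ for all $q\in M$ and $v\in X(q)$.
\end{proposition}
\begin{proof}
Let $\ell=d(p,q)>1$, let $c$ be as in \eqref{eq:E}, and take $v_1\in X(c(1))$. Monotonicity gives $\langle v_1,c'(1)\rangle\leq\langle v,c'(\ell)\rangle$. Hence $E(u,v)\leq\ell\,E(u,v_1)\leq\ell\eta$.
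\end{proof}

Let $\gamma$ be a line, and put $o:=\gamma(0)$, $\theta:=\gamma'(0)$ and $L:=\gamma(\mathbb R)$. Its Busemann functions
$$
b_\pm(p):=\lim_{t\to\infty}\big(d(p,\gamma(\pm t))-t\big)
$$
are convex and $1$-Lipschitz, and $b_++b_-\geq0$ by the triangle inequality. Thus the {\it parallel set}
$$
C:=\{p\in M: b_+(p)+b_-(p)=0\}
$$
is closed and convex. The following description of it is standard.

\begin{lemma}\label{le:parallel}
The set $C$ is the union of the lines parallel to $\gamma$. For $p\in C$,
$$
b_\pm(p)=\mp\langle\exp_o^{-1}p,\theta\rangle,\qquad P_{op}\theta\in\partial b_-(p).
$$
\end{lemma}
\begin{proof}
Let $p\in C$ and let $\sigma_\pm$ be the unit speed rays from $p$ asymptotic to the two ends of $\gamma$. Then $b_\pm(\sigma_\pm(t))=b_\pm(p)-t$, so
$$
d(\sigma_-(t),\sigma_+(t))\geq b_+(\sigma_-(t))-b_+(\sigma_+(t))\geq-b_-(\sigma_-(t))-b_+(\sigma_+(t))=2t.
$$
Hence the two rays form a line parallel to $\gamma$.

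Conversely, let $p$ lie on a parallel line. Computing in the flat strip gives the formula for $b_\pm(p)$, so $p\in C$. It also shows that the parallel has velocity $P_{op}\theta$ at $p$ and that $b_-$ grows at unit rate along it. Every $g\in\partial b_-(p)$ therefore satisfies $\langle g,P_{op}\theta\rangle=1$ and $\|g\|\leq1$, that is, $g=P_{op}\theta$.
\end{proof}

The conclusion of the next result does not involve $\epsilon$.

\begin{proposition}\label{pr:trap}
Let $f$ be convex and Lipschitz, with $f(\gamma(t))=at$ for all $t\in\mathbb R$. Let $\omega$ be slow, $\epsilon\geq0$ and $\mu>0$. If $\mu\exp_p^{-1}o\in\partial^\epsilon_\omega f(p)$, then
$$
p\in C,\qquad \mu\,\langle\exp_o^{-1}p,\theta\rangle=-a.
$$
\end{proposition}
\begin{proof}
Let $K$ be a Lipschitz constant of $f$. Fix a sign, and for $t>0$ take $q=\gamma(\pm t)$, $\ell=d(p,q)$ and $v\in\partial f(q)$. Then $\|v\|\leq K$ and $\langle v,\gamma'(\pm t)\rangle=a$. Two applications of \eqref{eq:comp} give
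$$
2\langle\exp_p^{-1}o,\exp_p^{-1}q\rangle\geq\ell^2-t^2,\qquad
\langle v,\exp_q^{-1}p\rangle\geq\langle v,\exp_q^{-1}o\rangle-Kd(o,p)=\mp at-Kd(o,p).
$$
The hypothesis therefore implies
$$
\mu\,(\ell-t)\,\frac{\ell+t}{2\ell}\mp a\,\frac t\ell-\frac{Kd(o,p)}{\ell}\leq\epsilon\,\frac{\omega(\ell)}{\ell}.
$$
As $t\to\infty$, the number $\ell$ takes every large value, $\ell-t\to b_\pm(p)$ and $t/\ell\to1$. Since $\omega$ is slow, we obtain $\mu b_+(p)\leq a$ and $\mu b_-(p)\leq-a$. Because $b_++b_-\geq0$, both are equalities. Thus $p\in C$, and Lemma~\ref{le:parallel} gives the second assertion.
\end{proof}

\begin{example}
If the sectional curvature is negative, there are no flat strips and $C=L$. For $f$ as in Proposition~\ref{pr:trap}, $\Omega=M$ and $p^k=o$, the only solution of \eqref{eq:method} is then the exact proximal point $\gamma(-a/(2\lambda_k))$, for every $\epsilon_k$.
\end{example}

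In general $C$ is larger than $L$. We control it by choosing $\theta$ in a plane of least curvature.

\begin{lemma}\label{le:plane}
Let $\Pi\subset T_oM$ be a plane whose sectional curvature $\kappa$ is minimal among the planes of $T_oM$, and assume $\kappa<0$. If $\theta,\nu$ is an orthonormal basis of $\Pi$, then
$$
\langle P_{op}\nu,\exp_p^{-1}q\rangle=0,\qquad p,q\in C.
$$
\end{lemma}
\begin{proof}
Let $R_\theta$ be the Jacobi operator on $T_oM$. It is symmetric, $R_\theta\theta=0$, and $\langle R_\theta w,w\rangle$ is the curvature of the plane spanned by $\theta$ and $w$ when $w$ is a unit vector orthogonal to $\theta$. On the unit sphere, its quadratic form has values in $[\kappa,0]$ and equals $\kappa$ at $\nu$. Hence $R_\theta\nu=\kappa\nu$. For $q\in C$ and $w=\exp_o^{-1}q$, the flat strip gives $\langle R_\theta w,w\rangle=0$, so $R_\theta w=0$ and $w\perp\nu$. This is the case $p=o$.

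Now take $p\in C$. Let $N$ be the relative interior of $C$, as in Proposition~\ref{pr:known}, and let $k$ be its dimension. Choose $o_j\to o$ and $p_j\to p$ in $N$ such that $T_{o_j}N$ converges to a $k$-dimensional subspace $S\subset T_oM$. Since $N$ is convex and totally geodesic,
$$
T_{p_j}N=P_{o_jp_j}T_{o_j}N\to P_{op}S,\qquad \exp_{o_j}^{-1}N\subset T_{o_j}N,\qquad \exp_{p_j}^{-1}N\subset T_{p_j}N.
$$
Passing to the limit and taking closures gives $\exp_o^{-1}C\subset S$ and $\exp_p^{-1}C\subset P_{op}S$. The $k$-dimensional submanifold $\exp_o^{-1}N$ spans $S$, so the first case shows that $\nu\perp S$. Hence $P_{op}\nu\perp P_{op}S$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convex Functions that Hide a Line}\label{sec:hide}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We keep the notation $\gamma,o,L,C$ and assume $\dim M\geq2$. The normal exponential map of $L$ is a diffeomorphism, so the functions
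$$
H:=\sqrt{1+d^2(\cdot,L)}-1,\qquad H_o:=\sqrt{1+d_o^2}-1
$$
are smooth. They are also $1$-Lipschitz. If $r$ is either of the convex functions $d(\cdot,L)$ and $d_o$, then, where $r>0$,
\begin{equation}\label{eq:hess}
\Hess\sqrt{1+r^2}=\frac{dr\otimes dr}{(1+r^2)^{3/2}}+\frac{r\Hess r}{(1+r^2)^{1/2}}\geq\frac{\Hess(r^2/2)}{(1+r^2)^{3/2}}.
\end{equation}
The inequality between the outer terms holds everywhere by continuity. Thus $H$ is convex and $\Hess H_o>0$.

The Hessian of $H$ may be degenerate outside $C$, for instance when $M$ has flat regions. The next lemma removes this degeneracy.

\begin{lemma}\label{le:strict}
There is a convex $1$-Lipschitz function $h:M\to\mathbb R$ that equals $H$ on $C$ and is strongly convex near every point of $M\setminus C$.
\end{lemma}
\begin{proof}
Let $\gamma(s(p))$ be the projection of $p$ onto $L$. The function $s$ is smooth and $1$-Lipschitz, so $Z:=\grad s$ satisfies $\|Z\|\leq1$ and has a complete flow $\Phi_t$. Along a line parallel to $\gamma$ the function $s$ grows at unit rate, so such a line is an orbit of $Z$. Hence $C$ and $M\setminus C$ are invariant under the flow. Let $D$ be the closed set on which $\Hess H$ is degenerate.

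{\it Step 1: at each point of $D$, the kernel of $\Hess H$ is $\mathbb RZ$, $\|Z\|=1$ and $\nabla_ZZ=0$.}
Take $v\in T_pM$ and consider the geodesics, parametrized on $[0,1]$, that join the projection of $\exp_p(tv)$ to $\exp_p(tv)$. Their energy is $d^2(\exp_p(tv),L)/2$. Their variation field $J$ at $t=0$ satisfies $\|J(0)\|=|\langle Z,v\rangle|$ and $J(1)=v$. The boundary terms in the second variation formula vanish, because one endpoint moves along a geodesic and the other has acceleration tangent to $L$. As the curvature is nonpositive,
$$
\tfrac12\Hess d^2(\cdot,L)(v,v)\geq\int_0^1\|J'\|^2\geq\big(\|v\|-|\langle Z,v\rangle|\big)^2.
$$
By \eqref{eq:hess}, a nonzero $v$ in the kernel of $\Hess H$ satisfies $|\langle Z,v\rangle|=\|v\|$. Hence $\|Z(p)\|=1$ and $v\in\mathbb RZ(p)$. Since $\|Z\|^2$ is then maximal at $p$, we have $\nabla_ZZ=\frac12\grad\|Z\|^2=0$ there.

{\it Step 2: for each $x\in D\setminus C$ there is a smooth $\chi$, compactly supported in $M\setminus C$, such that $\chi(x)>0$ and $\Hess\chi(Z,Z)\geq0$ on $D$.}
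Suppose that the orbit $c(t)=\Phi_t(x)$ stays in $D$. By Step 1 it is a line and $(H\circ c)''=0$. Since $H\geq0$, the function $H\circ c$ is constant. Also $s(c(t))=s(x)+t$, so $c$ is parallel to $\gamma$, which contradicts $x\notin C$. Hence $c(t_1)\notin D$ for some $t_1$.

Let $Y$ be a small open disc around $x$ in the level set $\{s=s(x)\}$, disjoint from $C$, on which $Z\neq0$. The map $(t,y)\mapsto\Phi_t(y)$ is a local diffeomorphism on $\mathbb R\times Y$. It is injective because $s$ increases strictly along nonconstant orbits. It therefore gives coordinates on an open subset of $M\setminus C$, in which $Z=\partial/\partial t$. After shrinking $Y$, there is an open interval $I\ni t_1$ such that $I\times Y$ misses $D$.

Mollifying the tent function $t\mapsto\max\{0,|t_1|+1-|t-t_1|\}$ gives a smooth compactly supported $\alpha$ with $\alpha(0)>0$ and $\alpha''\geq0$ outside $I$. Take a smooth $\beta\geq0$ with compact support in $Y$ and $\beta(x)>0$. Put $\chi(t,y):=\alpha(t)\beta(y)$, extended by zero. At the points of $D$ in the chart, Step 1 gives $\Hess\chi(Z,Z)=Z(Z\chi)=\alpha''\beta\geq0$.

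{\it Step 3: construction of $h$.}
Let $x$ and $\chi$ be as in Step 2, and let $B=B[x,R]$ contain the support of $\chi$ in its interior. Put
$$
\psi:=\chi+\delta\,(d_x^2-R^2-1),
$$
with $\delta>0$ so small that $\psi(x)>0$. Then $\psi<0$ on $\partial B$ and on $B\cap C$. Moreover, $\Hess\psi(v,v)>0$ for every unit vector $v$ with $\Hess H(v,v)=0$. Consequently, $\Hess H(v,v)$ is bounded away from zero on the compact set of unit vectors over $B$ with $\Hess\psi(v,v)\leq0$. It follows that $\Hess(H+\eta\psi)>0$ on $B$ for small $\eta>0$. By Lemma~\ref{le:tools}, the function
$$
h_x:=H\vee_B(H+\eta\psi)
$$
is convex and $1$-Lipschitz. It equals $H$ on $C$ and is strongly convex near $x$.

For $x\notin D\cup C$, the function $h_x:=H$ has the same properties. If $C=M$, take $h=H$. Otherwise choose $x_1,x_2,\ldots$ such that the open sets of strong convexity of the $h_{x_j}$ cover $M\setminus C$, and put $h:=\sum_{j\geq1}2^{-j}h_{x_j}$. The series converges because the $h_{x_j}$ are $1$-Lipschitz and vanish at $o$.
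\end{proof}

Strong convexity lets us replace a function by one whose local pieces come from a prescribed list. A family of smooth functions on $M$ is called {\it dense} if, on each closed ball, its members approximate every smooth function in the $C^2$ norm.

\begin{lemma}\label{le:list}
Let $\mathcal D$ be a dense family. Let $F$ be convex, $K$-Lipschitz, and strongly convex near every point of a nonempty open set $U\neq M$. There is a convex $K$-Lipschitz function $G\geq F$, equal to $F$ on $M\setminus U$, with the following property. Near each point of $U$, the function $G$ is the maximum of finitely many members of $\mathcal D$, each with positive definite Hessian there.
\end{lemma}
\begin{proof}
For $x\in U$, apply item iii of Lemma~\ref{le:tools} on a ball $B_x=B[x,r_x]$ with $r_x\leq\min\{1,d(x,M\setminus U)/2\}$. Add a small positive constant to the resulting function and approximate it in $C^2(B_x)$. This gives $Q_x\in\mathcal D$ with
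$$
\Hess Q_x>0\ \text{ on }B_x,\qquad Q_x(x)>F(x),\qquad Q_x<F\ \text{ on }\partial B_x.
$$
The set $V_x:=\{y\in B_x:Q_x(y)>F(y)\}$ is an open neighborhood of $x$.

Write $U$ as a locally finite union of compact sets, and cover each of them by finitely many $V_x$ with centers in it. We obtain points $x_j$, only finitely many in each compact subset of $U$, such that the $V_{x_j}$ cover $U$. By the bound on the radii, the centers of the balls $B_{x_j}$ that meet a given compact subset of $U$ lie in another compact subset of $U$. Hence these balls are locally finite in $U$.

The functions $F_j:=F\vee_{B_{x_j}}Q_{x_j}$ are convex and $K$-Lipschitz, and they equal $F$ on the nonempty set $M\setminus U$. The same is therefore true of $G:=\sup_jF_j$. Let $y\in U$. Then $G(y)>F(y)$, and near $y$ the function $G$ is the maximum of the finitely many $F_j$ with $F_j(y)=G(y)$. Each of these equals $Q_{x_j}$ near $y$.
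\end{proof}

We can now define the hard functions. Fix a point $o\in M$ at which the curvature tensor is nonzero, a plane $\Pi\subset T_oM$ of minimal sectional curvature, and an orthonormal basis $e_1,e_2$ of $\Pi$. Put $\Sigma:=\exp_o(\Pi^\perp)$. Let $\mathcal Q$ be the family of polynomials with rational coefficients in a fixed system of normal coordinates at $o$. It is countable and dense. For $\tau\in(0,\pi/2)$ put
$$
\theta_\tau:=\cos\tau\,e_1+\sin\tau\,e_2,\qquad \nu_\tau:=\sin\tau\,e_1-\cos\tau\,e_2,\qquad a_\tau:=\tfrac14\cos\tau .
$$
Let $C_\tau$ and $H_\tau$ be the set $C$ and the function $H$ of the line $\gamma_\tau(t):=\exp_o(t\theta_\tau)$.

\begin{proposition}\label{pr:family}
The sets $C_\tau\setminus\Sigma$, for $\tau\in(0,\pi/2)$, are pairwise disjoint. Moreover, for each $\tau$ there is a convex $1$-Lipschitz function $f_\tau:M\to\mathbb R$ such that:
\begin{itemize}
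\item[i)] $f_\tau(\gamma_\tau(t))=a_\tau t$ for all $t\in\mathbb R$;
\item[ii)] if $x\notin C_\tau$, there is $Q\in\mathcal Q$ with $Q(x)=f_\tau(x)$ and $\grad Q(x)\in\partial f_\tau(x)$;
\item[iii)] if $x\in C_\tau\cap\Sigma$, then $f_\tau(x)=\frac12H_o(x)$ and $g_*(x):=\frac14P_{ox}e_1+\frac12\grad H_o(x)\in\partial f_\tau(x)$;
\item[iv)] $4f_\tau-H_\tau$ is convex, $3$-Lipschitz, and strongly convex near every point of $M\setminus C_\tau$.
\end{itemize}
\end{proposition}
\begin{proof}
If $x\in C_\tau\setminus\Sigma$, the orthogonal projection of $\exp_o^{-1}x$ onto $\Pi$ is nonzero, and it is orthogonal to $\nu_\tau$ by Lemma~\ref{le:plane}. This determines $\tau$. The same lemma shows that $C_\tau\neq M$.

Fix $\tau$, let $b_-$ and $h$ be the functions associated with $\gamma_\tau$, and put
$$
F:=\cos\tau\;b_-+d(\cdot,C_\tau)+h.
$$
This function is convex, $3$-Lipschitz, and strongly convex near every point of $U:=M\setminus C_\tau$. Apply Lemma~\ref{le:list} with the dense family $\{Q-H_\tau:Q\in\mathcal Q\}$ to obtain $G$, and define $f_\tau:=(G+H_\tau)/4$. Then $f_\tau$ is convex and $1$-Lipschitz, and i and iv hold. Near a point of $U$, the function $f_\tau$ is a finite maximum of members of $\mathcal Q$, and any active member satisfies ii.

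Let $x\in C_\tau\cap\Sigma$. Since $\exp_o^{-1}x\perp\theta_\tau$, the point $o$ is the projection of $x$ onto the line. So equality holds at $x$ in $H_\tau\leq H_o$, and
\begin{equation}\label{eq:touch}
H_\tau(x)=H_o(x),\qquad \grad H_\tau(x)=\grad H_o(x).
\end{equation}
The function $h$ constructed in Lemma~\ref{le:strict} satisfies $h\geq H_\tau$, with equality at $x$, so $\grad H_o(x)\in\partial h(x)$. By Lemma~\ref{le:parallel}, $b_-(x)=0$ and $P_{ox}\theta_\tau\in\partial b_-(x)$. By \eqref{eq:comp} and Lemma~\ref{le:plane},
$$
d(y,q)\geq\|\exp_x^{-1}y-\exp_x^{-1}q\|\geq\langle\sin\tau\,P_{ox}\nu_\tau,\exp_x^{-1}y\rangle,\qquad y\in M,\ q\in C_\tau .
$$
Thus $\sin\tau\,P_{ox}\nu_\tau$ is a subgradient of $d(\cdot,C_\tau)$ at $x$. Since $\cos\tau\,\theta_\tau+\sin\tau\,\nu_\tau=e_1$, the function $F+H_\tau$ has value $2H_o(x)$ and subgradient $4g_*(x)$ at $x$. Finally, $4f_\tau\geq F+H_\tau$ with equality at $x$, which gives iii.
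\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for the Inexact Proximal Step in Optimization}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\Omega$ be closed and convex, let $o\in\Omega$ be the current iterate, and fix $\lambda>0$, $\epsilon>0$ and a gauge $\omega$. A point $p\in\Omega$ is {\it admissible} for $X$ if
\begin{equation}\label{eq:adm}
0\in X^\epsilon_\omega(p)+N_\Omega(p)-2\lambda\exp_p^{-1}o .
\end{equation}
For $\omega\equiv1$ this is one step of \eqref{eq:method}. A point is admissible for $f$ if it is admissible for $\partial f$.

An {\it oracle} for $f$ is a fixed map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$. An oracle for $X$ is a selection of $X$. A {\it deterministic algorithm} knows $M,o,\Omega,\lambda,\epsilon,\omega$ and queries points $x_1,x_2,\ldots$ of $M$, each an arbitrary function of the previous answers. In a {\it randomized algorithm}, each point is a measurable function of the previous answers and of a random seed. The output is counted as a query. The algorithm {\it finds} an admissible point if some $x_i$ is admissible. It does not have to recognize that point, and all computations other than queries are free.

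Give $f_\tau$ the following oracle. At $x\notin C_\tau$ it returns $(Q(x),\grad Q(x))$, where $Q$ is the first member of a fixed enumeration of $\mathcal Q$ that satisfies item ii of Proposition~\ref{pr:family}. At $x\in C_\tau\cap\Sigma$ it returns $(H_o(x)/2,g_*(x))$. On $C_\tau\setminus\Sigma$ the subgradient is chosen arbitrarily.

\begin{lemma}\label{le:avoid}
Fix a deterministic or randomized algorithm. For all but countably many $\tau$, its run on $f_\tau$ almost surely never queries a point of $C_\tau\setminus\Sigma$.
\end{lemma}
\begin{proof}
Consider the countable alphabet $\mathcal Q\cup\{*\}$. At a query $x$, let the letter $Q$ stand for the answer $(Q(x),\grad Q(x))$ and the letter $*$ for $(H_o(x)/2,g_*(x))$. For a finite word $W$, let $x_W$ be the next query after the algorithm has been answered according to $W$. It is a random point whose definition does not involve $\tau$.

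The Borel sets $C_\tau\setminus\Sigma$ are pairwise disjoint. Hence, for each $W$, the event $x_W\in C_\tau\setminus\Sigma$ has positive probability for only countably many $\tau$. There are countably many words. So for $\tau$ outside a countable set, almost surely no $x_W$ belongs to $C_\tau\setminus\Sigma$. In a run on $f_\tau$, however, the first query in $C_\tau\setminus\Sigma$ would be one of the points $x_W$.
\end{proof}

\begin{theorem}\label{th:main}
Let the curvature tensor of $M$ be nonzero at $o$, let $\omega$ be slow, let $\lambda,\epsilon,R>0$, and let $\Omega=B[o,R]$. Consider the convex $1$-Lipschitz functions $f_\tau$, $\tau\in(0,\pi/2)$, with the oracles above. For every deterministic or randomized algorithm, and for all but countably many $\tau$, the probability that the algorithm ever finds a point admissible for $f_\tau$ is zero.
\end{theorem}
\begin{proof}
Every element of $N_\Omega(p)$ is a nonpositive multiple of $\exp_p^{-1}o$. So an admissible $p$ satisfies $\mu\exp_p^{-1}o\in\partial^\epsilon_\omega f_\tau(p)$ for some $\mu\geq2\lambda$. Proposition~\ref{pr:trap} gives $p\in C_\tau$ and $\langle\exp_o^{-1}p,\theta_\tau\rangle=-a_\tau/\mu\neq0$. Thus $p\in C_\tau\setminus\Sigma$, and Lemma~\ref{le:avoid} applies.
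\end{proof}

\begin{remark}
The functions and their oracles do not depend on the algorithm, nor on $\lambda,\epsilon,R,\omega$. Since $\Omega$ is compact, these problems satisfy all the hypotheses of the convergence theorems in \cite{BBF}. The $\epsilon$-subdifferential is contained in $\partial^\epsilon f$ by \cite[Proposition 4.1]{BBF}, so the results of this section also apply to steps defined by it.
\end{remark}

When a Euclidean factor is present, the constraint can be removed. The next theorem covers the positive definite matrices of order $n\geq2$ with the affine-invariant metric, since this manifold is the product of $\mathbb R$ and the non-flat manifold of such matrices with determinant one.

\begin{theorem}\label{th:product}
Let the curvature tensor of $M$ be nonzero at $o$. On $M\times\mathbb R$, take the current iterate $(o,0)$, the set $\Omega=M\times\mathbb R$, and the functions
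$$
\varphi_\tau(x,t):=\max\{f_\tau(x)+t,\,-1\},\qquad\tau\in(0,\pi/2).
$$
They are convex and $\sqrt2$-Lipschitz, and $(o,-1)$ minimizes each of them. They have oracles for which the conclusion of Theorem~\ref{th:main} holds whenever $\omega$ is slow, $\lambda>0$ and $\epsilon\,\omega(1)<1$.
\end{theorem}
\begin{proof}
The first assertions are immediate from $f_\tau(o)=0$. At $(x,t)$, the oracle obtains $(f_\tau(x),g)$ from the oracle of $f_\tau$. It returns $\varphi_\tau(x,t)$ together with the subgradient $(g,1)$ if $f_\tau(x)+t\geq-1$, and with $0$ otherwise. An algorithm for $\varphi_\tau$ is thereby simulated by an algorithm for $f_\tau$. By Lemma~\ref{le:avoid}, it suffices to show that $x\in C_\tau\setminus\Sigma$ whenever $p=(x,t)$ is admissible.

The function $\varphi_\tau$ vanishes on the geodesic $r\mapsto(\gamma_\tau(r),-a_\tau r)$. Apply Proposition~\ref{pr:trap} to its unit speed parametrization. A parallel of this line projects to a reparametrized parallel of $\gamma_\tau$, so we obtain
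$$
x\in C_\tau,\qquad\langle\exp_o^{-1}x,\theta_\tau\rangle=a_\tau t .
$$
Suppose that $x\in\Sigma$. Then $t=0$ and $f_\tau(x)=H_o(x)/2\geq0$. Hence $v=(g_*(x),1)$ is a subgradient of $\varphi_\tau$ at $q=(x,-1)$. For the vector $u=2\lambda(\exp_x^{-1}o,0)$ at $p$ we find $E(u,v)=1>\epsilon\,\omega(d(p,q))$, contrary to admissibility.
\end{proof}

\begin{remark}
For $\omega\equiv1$ the bound $\epsilon<1$ is exact for this family. Indeed, $\varphi_\tau(o,0)-\min\varphi_\tau=1$, so $(o,0)$ is itself admissible when $\epsilon\geq1$.
\end{remark}

The two theorems above use the freedom of an oracle to choose among subgradients. The worst-case complexity remains infinite when there is no such freedom.

\begin{theorem}\label{th:smooth}
Let the curvature tensor of $M$ be nonzero at $o$, let $\omega$ be slow, let $\lambda,\epsilon>0$, and let $\Omega=M$. For every deterministic algorithm and every $N\in\mathbb N$ there is a smooth $1$-Lipschitz function $f$, with positive definite Hessian and a unique minimizer, such that none of the first $N$ queries in the run on $f$ is admissible for $f$.
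\end{theorem}
\begin{proof}
By Lemma~\ref{le:avoid}, choose $\tau$ such that the run on $f_\tau$ avoids $C_\tau\setminus\Sigma$. Let $x_1,\ldots,x_m$ be the distinct points among its first $N$ queries, with answers $(f_\tau(x_i),g_i)$. As in the proof of Theorem~\ref{th:main}, no $x_i$ is admissible for $f_\tau$. We construct smooth functions $f^\delta$ that give the same answers and converge pointwise to $f_\tau$.

Take a smooth function $\zeta$ that vanishes near each $x_i\notin C_\tau$ and such that $1-\zeta$ has compact support $A\subset M\setminus C_\tau$. For $\delta\in(0,1)$ put
$$
F_\delta:=f_\tau+\frac\delta4\,\zeta\,(H_o-H_\tau),\qquad G_\delta:=\max\{F_\delta,\ H_o-1/\delta\}.
$$
Outside $A$ we have $4F_\delta=(4f_\tau-H_\tau)+(1-\delta)H_\tau+\delta H_o$. By item iv of Proposition~\ref{pr:family}, $F_\delta$ is strongly convex near every point outside $A$, and $F_\delta-d_o$ is bounded above. Near $A$, the function $F_\delta$ is a $C^2$-small perturbation of $f_\tau$, which is strongly convex near each point of $A$. Hence, for small $\delta$, the function $G_\delta$ is strongly convex near every point of $M$. It is also coercive and, by Lemma~\ref{le:tools}, $1$-Lipschitz.

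The function $\zeta(H_o-H_\tau)$ and its gradient vanish at every $x_i$, by the choice of $\zeta$ or by \eqref{eq:touch}. So, for small $\delta$, we have $G_\delta(x_i)=f_\tau(x_i)$ and $g_i\in\partial G_\delta(x_i)$. Apply item iii of Lemma~\ref{le:tools} to these data, obtaining functions $Q_i$ on pairwise disjoint closed balls $B_i$. Choose $\sigma\in(0,\delta)$ with $Q_i\leq G_\delta-5\sigma$ on $\partial B_i$ for all $i$. By Proposition~\ref{pr:known}, there is a smooth $T$ with $\Hess T>0$ and
$$
G_\delta-3\sigma<T<G_\delta-2\sigma .
$$
Let $\rho:\mathbb R\to\mathbb R$ be smooth and convex, with $\rho(t)=|t|$ for $|t|\geq\sigma$. Define
$$
f^\delta:=\tfrac12\big(T+Q_i+\rho(T-Q_i)\big)\ \text{ on }B_i,\qquad f^\delta:=T\ \text{ elsewhere}.
$$
Then $f^\delta=T$ near $\partial B_i$ and $f^\delta=Q_i$ near $x_i$. Since $|\rho'|\leq1$ and $\rho''\geq0$, the Hessian of $f^\delta$ on $B_i$ dominates a convex combination of $\Hess T$ and $\Hess Q_i$. Thus $f^\delta$ is smooth with positive definite Hessian. Moreover, $|f^\delta-G_\delta|\leq3\sigma$, so $f^\delta$ is $1$-Lipschitz and coercive, and it has a unique minimizer. It gives the answers $(f_\tau(x_i),g_i)$, so the first $N$ queries on $f^\delta$ are the same as on $f_\tau$. Finally, $f^\delta\to f_\tau$ pointwise as $\delta\to0$.

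It remains to show that no $x_i$ becomes admissible. Put $u:=2\lambda\exp_{x_i}^{-1}o$. There are $q\neq x_i$ and $v\in\partial f_\tau(q)$ with $E(u,v)>\epsilon\,\omega(\ell)$, where $\ell=d(x_i,q)$. Let $c$ be the unit speed geodesic from $x_i$ to $q$, and fix $t\in(0,\ell)$ with $(t/\ell)E(u,v)>\epsilon\,\omega(\ell)$. By convexity,
$$
\limsup_{\delta\to0}\,(f^\delta\circ c)'(t)\leq\frac{f_\tau(q)-f_\tau(c(t))}{\ell-t}\leq\langle v,c'(\ell)\rangle .
$$
Together with \eqref{eq:E}, this yields
$$
\liminf_{\delta\to0}E\big(u,\grad f^\delta(c(t))\big)\geq\frac t\ell\,E(u,v)>\epsilon\,\omega(t).
$$
So $x_i$ is not admissible for $f^\delta$ when $\delta$ is small. There are finitely many $x_i$, and we take $f=f^\delta$ for one sufficiently small $\delta$.
\end{proof}

\begin{remark}
In Theorem~\ref{th:smooth} the function depends on $N$. We claim no bound, uniform in $N$, on its Hessian or on the distance from $o$ to its minimizer.
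\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Finitely Computable Step for Variational Inequalities}\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The lower bounds need both curvature and a slow gauge. We now show that if either is absent, a bounded number of queries suffices, even for general monotone fields. The estimate for the flat case is a form of the transportation formula of \cite{BSS}.

\begin{theorem}\label{th:upper}
Assume that $M$ is flat or that $\omega$ is not slow. Let $\Omega$ be closed and convex, $o\in\Omega$, and $\lambda,\epsilon,K,R>0$. There are $N\in\mathbb N$ and a deterministic algorithm that finds an admissible point within $N$ queries, for every oracle of every monotone vector field $X$ such that
$$
1+\frac{m_X(\{o\})}{2\lambda}\leq R,\qquad m_X(B[o,R+1])\leq K.
$$
\end{theorem}
\begin{proof}
Put $B:=B[o,R]$. By smoothness and compactness there is $\Lambda\geq0$ such that
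$$
\|P_{px}\exp_p^{-1}q-\exp_x^{-1}q\|\leq\Lambda\,d(p,x),\qquad p,x,q\in B[o,R+1].
$$
Let $c_0:=1$ if $M$ is flat, and $c_0:=\inf_{t\geq0}\omega(t)/\max\{1,t\}>0$ otherwise. Choose $\delta\in(0,1]$ such that
$$
\eta:=(\Lambda+1)K\delta<\min\{c_0\epsilon,\,2\lambda\}.
$$
Triangulate a cube of $T_oM$ containing $\exp_o^{-1}B$ so finely that the image of each simplex under $\exp_o$ has diameter at most $\delta$. Let $x_1,\ldots,x_m$ be the images of the vertices of the simplices that meet $\exp_o^{-1}B$. For $p\in B$, let $\alpha_i(p)$ be the barycentric coordinates of $\exp_o^{-1}p$. Query $v_i\in X(x_i)$, and define on $B$ the continuous field
$$
V(p):=\sum_{i=1}^m\alpha_i(p)\,P_{x_ip}v_i .
$$

Let $q\in B[o,R+1]$ and $v\in X(q)$. If $\alpha_i(p)>0$, then $d(p,x_i)\leq\delta$. By monotonicity, the choice of $\Lambda$ and \eqref{eq:comp},
$$
E(P_{x_ip}v_i,v)\leq E(v_i,v)+K\Lambda\delta+K\delta\leq\eta .
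$$
Averaging gives
\begin{equation}\label{eq:V}
E(V(p),v)\leq\eta,\qquad p\in B,\quad q\in B[o,R+1],\quad v\in X(q).
\end{equation}
If $M$ is not flat, \eqref{eq:V}, Proposition~\ref{pr:local} and the choice of $c_0$ show that $V(p)\in X^\epsilon_\omega(p)$. If $M$ is flat, identify it with $T_oM$, so that $\sum_i\alpha_i(p)x_i=p$. Then, for all $q\in M$ and $v\in X(q)$,
$$
E(V(p),v)=\sum_i\alpha_i(p)\langle v_i-v,q-x_i\rangle+\sum_i\alpha_i(p)\langle v_i,x_i-p\rangle\leq K\delta\leq\epsilon,
$$
and again $V(p)\in X^\epsilon_\omega(p)$.

Put $W(p):=V(p)-2\lambda\exp_p^{-1}o$. By Proposition~\ref{pr:known}, there is $p\in\Omega\cap B$ with $\langle W(p),\exp_p^{-1}q\rangle\geq0$ for all $q\in\Omega\cap B$. Choosing such a point requires no further information about $X$. If $d(o,p)=R$, then \eqref{eq:V} with $q=o$ gives
$$
\langle W(p),\exp_p^{-1}o\rangle\leq\eta+m_X(\{o\})R-2\lambda R^2\leq\eta-2\lambda R<0,
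$$
which is impossible. Thus $p$ is interior to $B$, and the convexity of $\Omega$ gives $-W(p)\in N_\Omega(p)$. Hence $p$ is admissible, and we may take $N=m+1$.
\end{proof}

\begin{remark}
Suitable $R$ and $K$ exist for every maximal monotone $X$. For subdifferentials of $1$-Lipschitz convex functions, one can take $K=1$ and $R=1+1/(2\lambda)$.
\end{remark}

Relaxing the enlargement does not affect convergence. We use the hypotheses of \cite{BBF}:
\begin{itemize}
\item[{\bf A1.}] $X$ has nonempty values everywhere, and $\Omega$ is closed and convex;
\item[{\bf A2.}] $X$ is maximal monotone;
\item[{\bf A3.}] $S(X,\Omega)\neq\varnothing$.
\end{itemize}
Let $0<\hat\lambda\leq\lambda_k\leq\tilde\lambda$, and let $\{\epsilon_k\}$ be positive and summable. Starting from $p^0\in\Omega$, choose $p^{k+1}\in\Omega$ with
\begin{equation}\label{eq:new}
0\in X^{\epsilon_k}_\omega(p^{k+1})+N_\Omega(p^{k+1})-2\lambda_k\exp^{-1}_{p^{k+1}}p^k,\qquad k=0,1,\ldots .
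\end{equation}

\begin{remark}
For $\omega(t)=1+t$, the set $X^\epsilon_\omega(p)$ contains $u+e$ whenever $u\in X^\epsilon(p)$ and $\|e\|\leq\epsilon$. So \eqref{eq:new} includes the method with summable residuals in \cite[Algorithm 1]{BFP}. The proof below is the usual quasi-Fej\'er argument, as in \cite{BBF,BFP}.
\end{remark}

\begin{theorem}\label{th:conv}
Under {\bf A1}--{\bf A3}, and for every gauge $\omega$, the method \eqref{eq:new} is well defined, and each sequence that it generates converges to a point of $S(X,\Omega)$.
\end{theorem}
\begin{proof}
The exact proximal step exists \cite[Lemma 3.1]{BBF} and satisfies \eqref{eq:new}. Write $2\lambda_k\exp^{-1}_{p^{k+1}}p^k=u^k+w^k$, with $u^k\in X^{\epsilon_k}_\omega(p^{k+1})$ and $w^k\in N_\Omega(p^{k+1})$. Take $q\in S(X,\Omega)$ and $v\in X(q)$ with $-v\in N_\Omega(q)$, and put $D_k:=d(p^k,q)$. The two normal cone inequalities and Proposition~\ref{pr:local} give
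$$
2\lambda_k\langle\exp^{-1}_{p^{k+1}}p^k,\exp^{-1}_{p^{k+1}}q\rangle\leq E(u^k,v)\leq\epsilon_k\,\omega(1)\,(1+D_{k+1}).
$$
With $\eta_k:=\epsilon_k\,\omega(1)/\hat\lambda$, inequality \eqref{eq:comp} then yields
\begin{equation}\label{eq:fejer}
D_{k+1}^2+d^2(p^k,p^{k+1})\leq D_k^2+\eta_k(1+D_{k+1}).
\end{equation}
Summing, we get $\max_{j\leq k}D_j^2\leq D_0^2+(1+\max_{j\leq k}D_j)\sum_j\eta_j$. Hence $\{p^k\}$ is bounded. By \eqref{eq:fejer}, the sequence $\{D_k\}$ converges and $d(p^k,p^{k+1})\to0$.

If $u^k\neq0$, testing it at the point $\exp_{p^{k+1}}(u^k/\|u^k\|)$ gives $\|u^k\|\leq\epsilon_k\,\omega(1)+m_X(B[p^{k+1},1])$. So $\{u^k\}$ is bounded. Along a subsequence, $p^{k+1}\to\bar p\in\Omega$, $u^k\to\bar u$ and $w^k\to-\bar u$. Passing to the limit in the defining inequalities gives $-\bar u\in N_\Omega(\bar p)$ and, by maximality, $\bar u\in X(\bar p)$. Thus $\bar p\in S(X,\Omega)$. Taking $q=\bar p$ above shows that $p^k\to\bar p$.
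\end{proof}

The lower and upper bounds combine into the following characterization.

\begin{theorem}\label{th:dich}
Let $\omega$ be a gauge and $\lambda,\epsilon>0$. The following statements are equivalent.
\begin{itemize}
\item[i)] $M$ is flat, or $\liminf_{t\to\infty}\omega(t)/t>0$.
\item[ii)] For every $o\in M$, with $\Omega=M$, some deterministic algorithm finds an admissible point within a bounded number of queries for all smooth convex $1$-Lipschitz functions that have a minimizer.
\item[iii)] For every $o\in M$, with $\Omega=B[o,1]$, some randomized algorithm has positive probability of eventually finding an admissible point, for every oracle of every convex $1$-Lipschitz function.
\end{itemize}
In particular, for the method \eqref{eq:method}, each of ii and iii holds if and only if $M$ is a Euclidean space.
\end{theorem}
\begin{proof}
Theorem~\ref{th:upper} shows that i implies ii and iii. If i fails, then $\omega$ is slow and the curvature tensor is nonzero at some point $o$. Then ii fails by Theorem~\ref{th:smooth}, and iii fails by Theorem~\ref{th:main}.
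\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final Remarks}\label{sec:final}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
On a non-flat manifold, the convergence theorems of \cite{BBF} cannot be supplemented by a finite oracle bound for the steps, even on the class of $1$-Lipschitz convex functions. The difficulty lies in meeting the criterion \eqref{eq:method} exactly. Our lower bounds do not concern approximation of the proximal point, and they do not apply to criteria with an additive residual. By Proposition~\ref{pr:local}, the gauge $\max\{1,t\}$ amounts to testing the enlargement only on the unit ball around $p$, and this small change already removes the obstruction.

Two questions remain. The bound in Theorem~\ref{th:upper} comes from a triangulation and is exponential in the dimension, and we have not determined the true cost of the relaxed step. We also do not know whether, on a non-flat manifold, some algorithm eventually solves \eqref{eq:method} for each individual smooth convex function. By Theorem~\ref{th:smooth}, a deterministic algorithm of this kind could have no uniform bound.

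\end{document}
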